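\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Cor}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\Kw}{K\!w}
\newcommand{\MM}{\mathcal M}
\newcommand{\FF}{\mathbb F}
\newcommand{\Expect}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\leqm}{\stackrel{\times}{\leq}}
\newcommand{\geqm}{\stackrel{\times}{\geq}}
\newcommand{\eqm}{\stackrel{\times}{=}}

\title{On the Consistency and Convergence Speed\\ of Ideal MDL for I.I.D.\ Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Minimum Description Length principle in its ideal form:
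given i.i.d.\ data in the unit interval, select the computable density
which minimizes Kolmogorov complexity plus negative log-likelihood.
If the true density is computable, this estimator is known to find it
eventually. We show that, among densities of finite entropy, this is
the \emph{only} case in which it is consistent. For every universal
machine and every other such density, the estimates fail to converge in
total variation, even in probability. If the density is also H\"older
continuous, they are almost surely nearly singular to it infinitely
often. The failures are nevertheless rare. For bounded densities, the
cumulative square loss obeys the Barron--Cover resolvability bound up to
logarithmic factors, without the usual inflation of the complexity
penalty. Finally, for a computable density the instantaneous square
loss has the exact order $2^{-K(n)}$, where $K(n)$ is the complexity of
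the sample size.
\end{abstract}

\section{Introduction}\label{secIntro}

Occam's razor has a mathematical form which needs neither a tuning
parameter nor the choice of a statistical family: among all computable
distributions, take the one for which the length of its shortest program
plus the code length of the data is smallest. This is known as
\emph{ideal MDL} \cite{VL00} or, for i.i.d.\ models, as minimum
complexity density estimation \cite{BC91}. It is the maximum a
posteriori estimator for the universal prior. It cannot be computed, but
practical two-part codes are often motivated as approximations to it.

Does ideal MDL learn the distribution of the data? If that distribution
is computable, the answer is yes. Barron and Cover \cite{BC91} showed
that the true density is then selected from some point on. Poland and
Hutter \cite{PH04a} proved that the total expected square loss is finite,
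even for dependent data. This line of work was continued in
\cite{Hut09,Mil20,LMTY26}, always with the true distribution in the model
class. There are however only countably many computable densities, and
already in a one-parameter family almost no member is computable.

For a noncomputable density $p$, the natural benchmark is the \emph{index
of resolvability} $\Gamma_n/n$. It is the best trade-off between the
description length per observation of a model and its Kullback-Leibler
divergence from $p$, and it tends to zero whenever $p$ has finite
entropy. If the description length of the model is multiplied by a factor
$\lambda>1$, the squared Hellinger risk is $O(\Gamma_n/n)$
\cite{BC91,Li99,Zha06}. For the actual two-part code, that is for
$\lambda=1$, the known bounds require a rapidly decaying prior or a
similar bound on the size of the class \cite{BC91,Zha06,GR19}. The
universal prior does not meet these conditions. Without them one obtains
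only weak consistency, meaning that the probability of each fixed set is
estimated correctly in the limit.

Zhang \cite[Section 4.4]{Zha06} constructed priors which show that for
$\lambda=1$ resolvability alone does not control the risk; compare the
example for Bayesian posteriors in \cite{BSW99}. Such priors are built to
mislead. They do not tell us what happens under the universal prior,
where every reasonable model competes with its shortest description.

Our starting point is the analysis of Bernoulli classes by Poland and
Hutter \cite{PH04b}. They found that the \emph{instantaneous} and the
\emph{cumulative} loss of MDL can behave very differently: the first is
always small, while the second may be exponential in the complexity of
the truth. They also discussed the universal prior and an extension to
i.i.d.\ classes. We take these two steps together and consider all
computable densities on the unit interval. The two losses again differ,
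but their roles are exchanged. For every universal machine, and with
distances measured in total variation, we prove the following.
\begin{enumerate}
\item At a density of finite entropy, ideal MDL is consistent \emph{if
and only if} the density is computable (Theorem \ref{thMain}). At a
noncomputable H\"older density, the error almost surely returns
arbitrarily close to its largest possible value (Theorem \ref{thSingular}).
\item At every bounded density, the cumulative square loss up to time
$N$ is at most $\Gamma_N$ times a power of $\log N$ (Theorem
\ref{thUpper}). So the unmodified principle nearly attains the
resolvability rate at most sample sizes.
\item At a computable density, the instantaneous square loss has the
exact order $2^{-K(n)}$ (Theorem \ref{thComputable}). In particular it
has no computable rate of decay.
\end{enumerate}

The cause of the failures is that a model which contains the sample size
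can absorb part of the sample at constant extra cost. With constant
probability such an overfitted model also fits the next observation, and
then it wins. Normally this is prevented by the cost of describing the
sample size. But to approach a noncomputable density, MDL must change its
model infinitely often, and we show that this forces it to select models
which already encode the sample size.

Section \ref{secDef} fixes the notation and collects some inequalities
satisfied by every MDL estimate. Inconsistency is proved in Section
\ref{secLB} and the cumulative bound in Section \ref{secUB}. Section
\ref{secReg} combines the two for regular densities, and Section
\ref{secComp} deals with computable ones. Section \ref{secDC} discusses
the scope of the results.

\section{Descriptions and Entropy Inequalities}\label{secDef}

The observations $x_1,x_2,\ldots$ are i.i.d.\ with \emph{true density}
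$p$ on $[0,1)$. We identify a point with its binary digits. For a density
$f$, a set $B$, and a sample $x=x_{1:n}$, write $f(B)=\int_Bf$ and
$f(x)=\prod_if(x_i)$. The \emph{observed fraction} of points of $x$ in
$B$ is $\alpha_x(B)$. The total variation distance is
\[
 d(f,g)=\sup_B|f(B)-g(B)|=\int(f-g)^+\in[0,1].
\]
Logarithms are binary, also in the Kullback-Leibler divergence $D$. We
say that $p$ has \emph{finite entropy} if $\int p\log p<\infty$. As in
\cite{PH04b}, $u\leqm v$ means $u=O(v)$, and $\geqm$ and $\eqm$ are used
accordingly.

A \emph{step function} is a rational-valued function of finitely many
binary digits. A \emph{histogram} is a step function which is a density,
and a set is \emph{dyadic} if its indicator is a step function. These are
finite objects.

Fix an additively optimal universal prefix machine $U$, and let $K$ be
the prefix complexity of finite objects \cite{LV}. Unless stated
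otherwise, hidden constants depend only on $U$. We will use the
Kraft--Chaitin theorem: if an algorithm enumerates objects together with
integers $l_i$ such that $\sum_i2^{-l_i}\le1$, then prefix-free code words
of lengths $l_i$ can be assigned to them effectively.

A \emph{program} $\pi$ is an input on which $U$ halts. We read its output
as an algorithm, possibly partial, which maps $r=1,2,\ldots$ to step
functions $g_{\pi,r}$. The program \emph{describes} the density $f$ if
$\sup|g_{\pi,r}-f|\le2^{-r}$ for all $r$. Let $\MM$ be the class of
densities which have a description, and let $\Kw(f)$ be the length of a
shortest one. The class contains all histograms and all computable
continuous densities on $[0,1]$. Its members are bounded and
right-continuous. We call $p$ \emph{computable} if it agrees almost
everywhere with a member of $\MM$.

The \emph{two-part code length} and the \emph{ideal MDL estimator} are
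\[
 L(x)=\min_{f\in\MM}\{\Kw(f)-\log f(x)\},\qquad
 \hat p^x=\arg\min_{f\in\MM}\{\Kw(f)-\log f(x)\}.
\]
The uniform density shows that $L(x)\le c_0$ for a constant $c_0$. The
minimum is attained whenever $\sum_f2^{-\Kw(f)}f(x)<\infty$. This holds
for Lebesgue almost all $x$, and we consider only such samples. Ties are
broken by a fixed order, so $\hat p^x$ is a symmetric function of the
sample. Let $\pi^x$ be the first shortest description of $\hat p^x$, and
abbreviate
\[
 \hat p_n=\hat p^{x_{1:n}},\qquad d_n=d(\hat p_n,p).
\]
If a point $y$ is added to a sample $x$, then trying each of the two
minimizers on the other sample gives
\begin{equation}\label{eqStep}
 \log\hat p^x(y)\le L(x)-L(xy)\le\log\hat p^{xy}(y).
\end{equation}

We need histogram approximations also for programs which describe
nothing. Let $h_{\pi,r}$ be the function $g_{\pi,r+1}^++2^{-r-1}$,
normalized to a density. We regard it as defined only if, for all $r'<r$,
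the histogram $h_{\pi,r'}$ is defined and
$d(h_{\pi,r},h_{\pi,r'})\le2^{1-r'}$. This is a partial computable
function of $(\pi,r)$. If $\pi$ describes $f$, the unnormalized function
lies between $f$ and $f+2^{-r}$. Hence all $h_{\pi,r}$ are then defined, and
\begin{equation}\label{eqApprox}
 h_{\pi,r}\ge(1-2^{-r})f,\qquad d(h_{\pi,r},f)\le2^{-r}.
\end{equation}
For any $\pi$ with $h_{\pi,1}$ defined, let $f_\pi$ be the last term or
the $L^1$ limit of the sequence $(h_{\pi,r})_r$. Then
$d(h_{\pi,r},f_\pi)\le2^{1-r}$ for each defined term.

An MDL estimate cannot be improved by reweighting it on a simple set.
This has the following consequences, which hold for individual samples.

\begin{Lemma}\label{lemEntropy}
Let $x$ be a sample of size $n\ge2$ and $f=\hat p^x$. Let $B$ be a dyadic
set and $s=K(B|\pi^x)$.
\begin{enumerate}
\item[$(i)$] $(\alpha_x(B)-f(B))^2\leqm(s+\log n)/n$.
\item[$(ii)$] If $\alpha_x(B)>0$, then $f(B)\geqm2^{-s}n^{-4}$.
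\item[$(iii)$] If $n$ is large enough and $g\in\MM$ satisfies
$\Kw(g)\le n^{1/4}$ and $d(f,g)\le2^{-\sqrt n}$, then $g(x)\ge\frac23f(x)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $\alpha=\alpha_x(B)$ and $\vartheta=f(B)$. If $\vartheta\in\{0,1\}$,
then $\alpha=\vartheta$, since $f$ is right-continuous and $f(x)>0$.
Otherwise multiply $f$ by $\alpha/\vartheta$ on $B$ and by
$(1-\alpha)/(1-\vartheta)$ outside $B$. The description grows by at most
$s+3\log n+O(1)$ bits, and the log-likelihood grows by
$nD(\alpha\|\vartheta)$. By optimality of $f$,
\[
 nD(\alpha\|\vartheta)\le s+3\log n+O(1).
\]
Pinsker's inequality gives $(i)$. If $\alpha\ge1/n$ and
$\vartheta\le1/(en)$, then
$nD(\alpha\|\vartheta)\ge n\alpha\log\frac{\alpha}{e\vartheta}
\ge\log\frac1{en\vartheta}$, which gives $(ii)$.

For $(iii)$, let $\eps=2^{-\lfloor\sqrt n\rfloor}$. From shortest
descriptions of $f$ and $g$ compute step functions $u$ and $v$ which are
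uniformly $\eps$-close to them, and let
$B=\{v-\eps<(1-n^{-2})(u+\eps)\}$. On $B$ we have
$g\le(1-n^{-2})f+4\eps$, hence
$f(B)\le n^2(d(f,g)+4\eps)\le5n^2\eps$. Since
$K(B|\pi^x)\le n^{1/4}+O(\log n)$, part $(ii)$ shows that $B$ contains no
sample point if $n$ is large. Outside $B$ we have $g\ge(1-n^{-2})f$, and
the assertion follows.
\end{proof}

\section{Lower Bound}\label{secLB}

If we may choose the weights ourselves, it is easy to mislead MDL. The
next example is a variant of the one in \cite[Section 4.4]{Zha06}.

\begin{Example}\label{exParity}
Let $p$ be uniform with weight $2^{-k}$, where $k\ge2$. For each
$n\le2^{k-2}$ reserve a separate block of $n$ digits. For each linear
hyperplane $H\subset\FF_2^n$, include the density which equals $2$ if the
block lies in $H$ and $0$ otherwise, with weight $2^{-k-n+1}$. The weights
sum to at most one. With probability at least $\frac12$, the blocks of
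$n$ observations lie in a common hyperplane, and then $p$ is not
selected. Thus $\Expect d_n^2\ge\frac18$ for all $n\le2^{k-2}$.
\end{Example}

Under the universal prior there are two obstacles. We do not know which
model wins, so beating one good model proves nothing. Moreover, the
description of a hyperplane model has to include $n$. The following
proposition removes the first obstacle. We attach hyperplanes to a nearly
optimal model, and thereby cause a sudden drop of $L$. By (\ref{eqStep})
and symmetry, the winner must then have high peaks at many sample points.
Let $p_{[r]}$ be the density obtained by averaging $p$ over the dyadic
intervals of length $2^{-r}$.

\begin{Prop}\label{propJump}
For every density $p$, every computable function $r:\mathbb N\to\mathbb N$,
and every $\eta>0$ there is an $s$ with the following property. Let
$n\to\infty$ along a subsequence, let $b=b(n)\ge s$ be integers, and let
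$\delta\ge0$. Assume that
\begin{enumerate}
\item[$(a)$] $2^b\,d(p,p_{[r(n)]})\to0$;
\item[$(b)$] with probability tending to one, there is a histogram $\mu$
with $d(\mu,\hat p_n)\le1/n$ and
\[
 K(\mu,n,b)-\log\mu(x_{1:n})\le L(x_{1:n})+b-s;
\]
\item[$(c)$] $\Expect d_{n-1}$ and $\Expect d_n$ are at most $\delta+o(1)$.
\end{enumerate}
Then there are events $W_n$, determined by $x_{1:n+1}$, such that
$\Prob(W_n|x_{1:n})\le(1+o(1))2^{-b}$ uniformly,
$\Prob(W_n)=(1+o(1))2^{-b}$, and
\[
 \Expect(d_{n+1}|W_n)\ge1-3\delta-\sqrt\delta-\eta-o(1).
\]
\end{Prop}

\begin{proof}
Constants may depend on $r$. Fix $\eps>0$ with $5\eps+\sqrt\eps\le\eta$.
Choose an integer $\gamma\ge1$ such that $2^{-\gamma}\le\eps$, and such
that $p(B)\le\eps$ whenever $B$ has Lebesgue measure at most
$2^{1-\gamma}$. Let $s$ be $4\gamma$ plus a sufficiently large constant.

For any sample $z$, the set $\{\hat p^z>2^\gamma\}$ is contained in the
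dyadic set $\{h_{\pi^z,1}>2^{\gamma-1}\}$, whose measure is at most
$2^{1-\gamma}$. So Lemma \ref{lemEntropy} $(i)$ gives, uniformly as the
size of $z$ grows,
\begin{equation}\label{eqPeaks}
 \alpha_z\{\hat p^z>2^\gamma\}\le d(\hat p^z,p)+\eps+o(1).
\end{equation}

\emph{The event.} Let $q=2^b$ and $p'=p_{[r(n)]}$. Cut the digits after
position $r(n)$ into blocks of length $(n+1)b$, and read the $\ell$th
block of a point $y$ as a vector $v_\ell(y)\in\FF_q^{n+1}$. Under $p'$
these vectors are uniform, and independent of each other and of the first
$r(n)$ digits.

Call $x=x_{1:n}$ \emph{good} if a histogram as in $(b)$ exists. Let
$\mu=\mu(x)$ be the first one in a fixed enumeration, and let
$\ell=\ell(x)$ be the first block beyond all digits on which $\mu$ depends.
Both are symmetric functions of $x$.

Let $m\in\{n,n+1\}$. The space $\FF_q^m$ has fewer than $2q^{m-1}$ linear
hyperplanes. For each of them, consider the histogram which equals $q\mu$
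where the first $m$ coordinates of $v_\ell$ lie in the hyperplane, and
zero elsewhere. It has a description of length
$K(\mu,n,b)+(m-1)b+O(1)$. If all points of a sample $z$ of size $m$
satisfy this hyperplane condition, we conclude that
\begin{equation}\label{eqTicket}
 L(z)\le K(\mu,n,b)-\log\mu(z)-b+O(1).
\end{equation}
For $z=x$ this would give $L(x)\le L(x)-s+O(1)$, which is impossible.
Hence the vectors $v_\ell(x_1),\ldots,v_\ell(x_n)$ are linearly
independent. They span a hyperplane $H(x)\subset\FF_q^{n+1}$. Write
$y=x_{n+1}$ and define
\[
 W_n=\{x\text{ is good and }v_{\ell(x)}(y)\in H(x)\}.
\]
On this event, (\ref{eqTicket}) with $z=xy$ yields
\begin{equation}\label{eqDrop}
 L(xy)\le L(x)-\log\mu(y)-s+O(1).
\end{equation}
For good $x$, the conditional probability of $W_n$ differs from $1/q$ by
at most $d(p,p')=o(1/q)$. This proves the first two assertions.

By the same estimate, $\Prob(\cdot|W_n)$ is within $o(1)$ in total
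variation of the following law $\QQ$. Draw $x$ from $p$ conditioned on
being good, and then draw $y$ from $p'$ conditioned on
$v_{\ell(x)}(y)\in H(x)$. The law $\QQ$ is symmetric in $x_1,\ldots,x_n$,
and its $x$-marginal is within $o(1)$ of the original one.

\emph{Three estimates.} Under $p'$, the value $\mu(y)$ is independent of
$v_\ell(y)$. The set $\{\mu<2^{-\gamma}\}$ has $\mu$-probability at most
$\eps$, and $d(\mu,p')\le d_n+o(1)$. Therefore
\begin{equation}\label{eqE1}
 \QQ\big(\mu(y)<2^{-\gamma}\big)\le\delta+\eps+o(1).
\end{equation}
Let $x^-=x_{1:n-1}$. In the same way,
$\hat p_{n-1}(x_n)<2^{-\gamma}$ has probability at most
$\eps+\Expect d_{n-1}$. By (\ref{eqStep}),
\begin{equation}\label{eqE2}
 \QQ\big(L(x)>L(x^-)+\gamma\big)\le\delta+\eps+o(1).
\end{equation}
The third estimate is
\begin{equation}\label{eqE3}
 \QQ\big(L(x^-y)<L(x^-)-\gamma\big)
 \le\delta+2\eps+\sqrt{\delta+\eps}+o(1).
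\end{equation}
To prove it, let $G=\{u:L(x^-u)<L(x^-)-\gamma\}$, a set which depends only
on $x^-$. If $x_n\in G$, then $\hat p_n(x_n)>2^\gamma$ by (\ref{eqStep}).
Symmetry and (\ref{eqPeaks}) give $\Expect p'(G)\le\delta+\eps+o(1)$.

Now fix $x^-$. Since the block $\ell(x)$ depends on $x_n$, we treat all
blocks at once. For each $\ell$ such that
$v_\ell(x_1),\ldots,v_\ell(x_{n-1})$ are linearly independent, let
$\phi_\ell(u)$ be the span of these vectors and $v_\ell(u)$, and let
$\psi_\ell=p'(G|\phi_\ell)$. The $\phi_\ell$ are independent under $p'$.
So the functions $\psi_\ell-p'(G)$ are projections of $\one_G$ onto
mutually orthogonal subspaces of $L^2(p')$. By Bessel's inequality their
squared norms sum to at most $p'(G)$, and hence
\begin{equation}\label{eqBessel}
 \int p'\sup_\ell\psi_\ell\le p'(G)+\sqrt{p'(G)}.
\end{equation}
Given a good $x$, we have $\phi_{\ell(x)}(y)=H(x)=\phi_{\ell(x)}(x_n)$
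except with $\QQ$-probability $1/q\le\eps$. Thus
$\QQ(y\in G|x)\le\sup_\ell\psi_\ell(x_n)+\eps$. Average over $x$, replace
$p$ by $p'$ for the point $x_n$, and apply (\ref{eqBessel}) and Jensen's
inequality. This proves (\ref{eqE3}).

\emph{Conclusion.} Outside the three events in
(\ref{eqE1})--(\ref{eqE3}), inequalities (\ref{eqStep}) and
(\ref{eqDrop}) give
\[
 \log\hat p^{xy}(x_n)\ge L(x^-y)-L(xy)\ge s-3\gamma-O(1)>\gamma.
\]
By symmetry of $\QQ$, the expected fraction of the points of $xy$ at
which $\hat p^{xy}>2^\gamma$ is at least
$1-3\delta-4\eps-\sqrt{\delta+\eps}-o(1)$. Now apply (\ref{eqPeaks}) to
$z=xy$.
\end{proof}

For a failure of constant probability we need $(b)$ with constant $b$. So
we have to find sample sizes which a nearly optimal model describes for
free. We look for them in the very sparse sequence
\[
 N_0=1,\qquad N_{k+1}=2^{N_k}.
\]
The distance between two models indicates an index in this sequence. The
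next lemma says that the more complex of the two can carry this index
alone, after a negligible perturbation. The reason is that a tree has
fewer branching points than leaves.

\begin{Lemma}\label{lemNet}
Let $k\ge5$, and let $f,f'\in\MM$ satisfy
\[
 \Kw(f')\le\Kw(f)\le N_{k-1},\qquad 1/N_{k+2}\le d(f,f')\le1/N_{k-1}.
\]
Then there is a histogram $\mu$ with $d(\mu,f)\le1/N_{k+2}$ and
$K(\mu,k)\le\Kw(f)+O(1)$.
\end{Lemma}

\begin{proof}
For every $k\ge5$ and $c\le N_{k-1}$ run the following enumeration, where
$h_\pi$ stands for $h_{\pi,N_{k+2}}$ and $\theta=1/(2N_{k+2})$. A program
$\pi$ of length $c$ becomes a \emph{candidate} when a program $\pi'$ of
length at most $c$ is found with
$\theta\le d(h_\pi,h_{\pi'})\le2/N_{k-1}$. A candidate is \emph{accepted}
if its histogram has distance at least $\theta$ from those of all
candidates accepted before. Let $A_{k,c}$ be the set of accepted programs.

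A shortest description of $f$ becomes a candidate. Hence some
$\sigma\in A_{k,\Kw(f)}$ satisfies $d(h_\sigma,f)\le1/N_{k+2}$. By the
Kraft--Chaitin theorem, applied to the objects $(h_\sigma,k)$ with lengths
$c+5$, it suffices to show that $\sum_{k,c}2^{-c}|A_{k,c}|\le20$.

Fix $c$, and let $\Pi_c$ be the set of programs of length at most $c$ for
which $f_\pi$ is defined. Join two of them if
$d(f_\pi,f_{\pi'})\le1/N_j$, and call the connected components
\emph{$j$-clusters}. These partitions become finer as $j$ grows. Let
$a_j\le|\Pi_c|\le2^c$ be the number of $j$-clusters. The clusters are used
only for counting and need not be computable.

If $c\le N_{k-1}$, a $(k+3)$-cluster has diameter at most $N_k/N_{k+3}$.
Also $d(h_\pi,f_\pi)\le2/N_{k+3}$ and $(N_k+4)/N_{k+3}<\theta$. Therefore
the members of $A_{k,c}$ lie in different $(k+3)$-clusters. For the same
reason, a candidate $\pi$ and its partner $\pi'$ lie in different
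$(k+3)$-clusters. But they lie in the same $(k-2)$-cluster, since
$3/N_{k-1}\le1/N_{k-2}$. Consequently a $(k-2)$-cluster which splits into
$t$ clusters of level $k+3$ contains no accepted program if $t=1$, and at
most $t\le2(t-1)$ otherwise. Thus $|A_{k,c}|\le2(a_{k+3}-a_{k-2})$.
Summing over $k$ gives at most $10|\Pi_c|$, and
$\sum_c2^{-c}|\Pi_c|\le\sum_\pi2^{1-|\pi|}\le2$.
\end{proof}

\begin{Def}
A sample $x$ of size $n$ is \emph{typical} if $L(x)\ge-n^2$ and
$|\alpha_x(B)-p(B)|\le n^{-1/3}$ for all dyadic $B$ with
$K(B)\le n^{1/4}$. It belongs to \emph{stage} $k$ if $N_k\le n\le2N_k$. A
sample of stage $k$ is \emph{dated} if there is a histogram $\mu$ with
\[
 d(\mu,\hat p^x)\le1/n\quad\text{and}\quad
 K(\mu,k)-\log\mu(x)\le L(x)+C_0.
\]
Here $C_0$ is a sufficiently large constant which depends only on $U$.
\end{Def}

If $p$ has finite entropy, then $x_{1:n}$ is typical with probability
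tending to one. Indeed, by Markov's inequality both
$\sum_f2^{-\Kw(f)}f(x)\le np(x)$ and $\log p(x)\le n^2/2$ hold with such
probability. By Hoeffding's inequality, the condition on the sets fails
with probability at most $2^{n^{1/4}+1}\exp(-2n^{1/3})$.

\begin{Prop}\label{propDated}
If $p$ is not computable, then there are infinitely many $k$ such that
every typical sample of stage $k$ is dated.
\end{Prop}

\begin{proof}
Throughout, $k$ is sufficiently large.

\emph{Long descriptions.} Let $x$ be typical of stage $k$ and size $n$.
Put $f=\hat p^x$, $\pi=\pi^x$, and $c=|\pi|$. We claim that $x$ is dated
if $c>N_{k-2}$. It is enough to show $K(k|\pi)=O(1)$, since then
$\mu=h_{\pi,N_k}$ has the required properties by (\ref{eqApprox}). If
$N_{k-2}<c\le N_k^3$, then $c$ leaves only three possibilities for $k$.

So let $c>N_k^3\ge n^2$. Define $B_m=\{h_{\pi,m}\ge2^{c/m}\}$, and let
$m(\pi)$ be the least $m\ge1$ with $h_{\pi,m}(B_m)\ge1/m$. We show that
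\begin{equation}\label{eqClock}
 N_k^{1/4}\le m(\pi)\le N_k^{10}.
\end{equation}
These intervals are disjoint for large $k$, so this determines $k$.

Since $L(x)\le c_0$, some sample point has $\log f(x_i)\ge(c-c_0)/n$. For
$m=N_k^{10}$ this point lies in $B_m$, and $K(B_m|\pi)=O(\log k)$. Lemma
\ref{lemEntropy} $(ii)$ gives $f(B_m)\ge N_k^{-5}$. Hence
$h_{\pi,m}(B_m)\ge1/m$, which proves the upper bound.

Suppose next that $m=m(\pi)\le n^{1/4}$. Then
$f(B_m)\ge1/m-2^{-m}\ge1/(2m)$, and Lemma \ref{lemEntropy} $(i)$ gives
$\alpha_x(B_m)\ge1/(3m)$. The density $(1+h_{\pi,m})/2$ has complexity at
most $c+O(1)$, and its log-likelihood is at least
$nc/(3m^2)-n\ge c\sqrt n/3-n$. Thus $L(x)<-c\le-n^2$, contrary to
typicality. This proves (\ref{eqClock}) and the claim.

\emph{Consecutive stages.} Let $x$ and $x'$ be typical samples of stages
$k$ and $k+1$, neither of them dated. They need not be related in any
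way. Let $f$ and $f'$ be their MDL estimates. We claim that
$\Kw(f)=\Kw(f')$.

By the first part, both complexities are at most $N_{k-1}=\log N_k$. So
the set $B=\{h_{\pi^x,N_k}>h_{\pi^{x'},N_k}\}$ has complexity
$O(\log N_k)$. By typicality and Lemma \ref{lemEntropy} $(i)$, both $f(B)$
and $f'(B)$ are within $2N_k^{-1/3}$ of $p(B)$. The set $B$ attains the
distance of the two histograms, and therefore
\[
 d(f,f')\le4N_k^{-1/3}+4\cdot2^{-N_k}\le1/N_{k-1}.
\]

Both sample sizes $n$ satisfy $1/N_{k+2}\le2^{-\sqrt n}$ and
$N_{k-1}+O(1)\le n^{1/4}$. Suppose that $d(f,f')\ge1/N_{k+2}$. Apply Lemma
\ref{lemNet} to the more complex of the two estimates. By Lemma
\ref{lemEntropy} $(iii)$, the resulting histogram $\mu$ has at least
$\frac23$ of the likelihood of that estimate on the corresponding sample.
As $K(\mu,k+1)=K(\mu,k)+O(1)$, this sample is dated, a contradiction.

Hence $d(f,f')<1/N_{k+2}$, and Lemma \ref{lemEntropy} $(iii)$ gives
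$f'(x)\ge\frac23f(x)$. Optimality of $f$ now implies
$\Kw(f)\le\Kw(f')+\log\frac32$. The same holds with the roles exchanged.
Description lengths are integers, so they are equal.

\emph{Conclusion.} If the proposition fails, we can choose a typical
undated sample in every late stage. Their estimates all have the same
complexity, so one density $f\in\MM$ occurs infinitely often. Typicality
and Lemma \ref{lemEntropy} $(i)$ then give $f(B)=p(B)$ for every dyadic
$B$. Thus $p$ is computable.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thMain}
Let $U$ be any universal machine, and let $p$ have finite entropy. Then
$d(\hat p_n,p)\to0$ in probability if and only if $p$ is computable. If
$p$ is not computable, then
\[
 \limsup_{n\to\infty}\Prob\big(d(\hat p_n,p)>\tfrac17\big)>0,
\]
and with probability one $d(\hat p_n,p)>\frac17$ for infinitely many $n$.
\end{Theorem}

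\begin{proof}
Consistency for $p\in\MM$ is due to \cite{BC91}. We recall the short
argument. For $f\ne p$, the probability that
$2^{-\Kw(f)}f(x_{1:n})\ge2^{-\Kw(p)}p(x_{1:n})$ tends to zero, and it is
at most $2^{\Kw(p)-\Kw(f)}$. Dominated convergence gives
\begin{equation}\label{eqIdentify}
 \Prob(\hat p_n=p)\to1.
\end{equation}

Let $p$ be noncomputable, and suppose that $\Prob(d_n>\frac17)\to0$. We
apply Proposition \ref{propJump} with $r(n)=n$, $\eta=0.01$, and
$\delta=\frac17$, along the sizes $n=N_k$ supplied by Proposition
\ref{propDated}. Condition $(c)$ holds by assumption. Since
$K(\mu,N_k,b)\le K(\mu,k)+K(b)+O(1)$, condition $(b)$ holds for a
sufficiently large constant $b$. Condition $(a)$ holds because
$p_{[n]}\to p$ in $L^1$. We obtain events with $\Prob(W_n)\to2^{-b}>0$ and
\[
 \Expect(d_{n+1}|W_n)\ge1-\tfrac37-\tfrac1{\sqrt7}-0.01-o(1)>0.18
\]
for large $n$. But our assumption bounds the left side by $\frac17+o(1)$.
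This contradiction proves the displayed assertion.

It follows that $\{d_n>\frac17\text{ infinitely often}\}$ has positive
probability. This event is invariant under finite permutations of the
observations. By the Hewitt--Savage zero-one law \cite{HS55}, its
probability is one.
\end{proof}

The same failure therefore occurs in Hellinger distance and in
Kullback-Leibler divergence. Note that no property of the machine other
than universality was used.

\section{Upper Bound}\label{secUB}

The large errors of the previous section recur forever, but we now show
that they are rare. Define
\[
 \Gamma_N=\min_{f\in\MM}\{\Kw(f)+N\,D(p\|f)\}.
\]
In Example \ref{exParity} the corresponding quantity is at most $k$, while
the cumulative loss grows linearly up to time $2^{k-2}$. A small bound must
therefore use more than the Kraft inequality. What we use is that ideal
MDL competes with every enumerable code, even one which is not i.i.d. The
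proof is a greedy covering in the spirit of \cite{VV10}; compare also the
approximation by mixtures in \cite{Li99}.

Let $\Omega_N$ be the disjoint union of the cubes $[0,1)^n$ for
$N<n\le2N$, each carrying $1/N$ times Lebesgue measure. For a density
$f$, the function $x\mapsto f(x)$ is a probability density on $\Omega_N$.
We denote its law by $\Prob_N^f$. So the sample size is now uniformly
distributed. Write $\rho(x)=2^{-L(x)}$.

\begin{Lemma}\label{lemCover}
Let $z$ be the code of an algorithm which outputs $N$, a rational
$\eps>0$, and a nondecreasing sequence of nonnegative step functions
$Z_t$ on $\Omega_N$. Suppose that their limit $Z$ satisfies
$\int Z\le\eps$. Then for every density $p$ and every integer $l$,
\[
 \Prob_N^p\big(Z\ge\rho/2\ \text{ and }\ \rho/8<2^{-l}p\le\rho/4\big)
 \leqm2^{K(z)}\eps.
\]
\end{Lemma}

\begin{proof}
Let $u=K(z)+u_0$, with a constant $u_0$ chosen below. We build a function
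$V$ on $\Omega_N$, starting from zero. Run through all pairs $(\mu,l)$ of
a histogram and an integer, visiting each infinitely often. At step $t$
accept the current pair if
\[
 \Prob_N^\mu(2V<2^{-l}\mu<Z_t)>2^u\eps,
\]
and in this case replace $V$ by $\max\{V,2^{-l}\mu\}$.

An acceptance increases $\int\min\{V,Z\}$ by at least $2^{-l-1}2^u\eps$.
This integral never exceeds $\eps$, so the accepted pairs satisfy
$\sum2^{-(l+1-u)}\le1$. The procedure is computable from $u_0$ and a
shortest program for $z$. By the Kraft--Chaitin theorem, each accepted
pair has
\[
 \Kw(\mu)\le K(z)+K(u_0)+l-u+O(1)\le l-4
\]
if $u_0$ is large enough. Hence the limiting function $V$ satisfies
$V\le\rho/16$.

For this $V$ and every pair $(\mu,l)$ we have
$\Prob_N^\mu(2V<2^{-l}\mu<Z)\le2^u\eps$. Otherwise the pair would have
been accepted, and the event would be empty. Now let histograms tend to
$p$ almost everywhere. The inequalities defining the event are strict, so
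Fatou's lemma gives $\Prob_N^p(2V<2^{-l}p<Z)\le2^u\eps$. This event
contains the one in the assertion.
\end{proof}

The lemma will show that, at most sample sizes, the selected model had
already entered a short list of candidates long before. The observations
made since then act as a test sample for it.

\begin{Theorem}\label{thUpper}
Let $p\le M$. Then for all $N\ge2$,
\[
 \sum_{n=1}^N\Expect\,d(\hat p_n,p)^2\leqm(\Gamma_N+\log^2N)\log^6N,
\]
where the constant depends only on $U$ and $M$.
\end{Theorem}

\begin{proof}
Constants may depend on $M$. Let $N$ be a large power of two and
$\Lambda=\Gamma_N+\log^2N$. Note that $\Lambda=O(N)$. As $\Gamma_N$ is
nondecreasing, it suffices to bound the sum over $N<n\le2N$ by
$O(\Lambda\log^5N)$. Probabilities below refer to a uniformly chosen $n$
in this range, and $x=x_{1:n}$.

\emph{The range of the code length.} Enumerate the programs for which
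$h_\pi=h_{\pi,N}$ is defined. Put $a_\pi(x)=2^{-|\pi|}h_\pi(x)$ and
$\xi=\sum_\pi a_\pi$. By (\ref{eqApprox}),
\begin{equation}\label{eqWinner}
 a_{\pi^x}(x)\ge\rho(x)/2\ge\kappa:=2^{-c_0-1}.
\end{equation}
The ratio $\xi/p$ is a nonnegative supermartingale. So with probability at
least $1-1/N$,
\begin{equation}\label{eqVille}
 \xi(x_{1:m})\le Np(x_{1:m})\le NM^{2N}\quad\text{for all }m\le2N.
\end{equation}

Let $f^*$ attain $\Gamma_N$, and let $g=(1-1/N)f^*+1/N$. Then
$\Kw(g)+ND(p\|g)\leqm\Lambda$. For a single observation, the variable
$Y=\ln(p/g)$ is at most $t=\ln(MN)$, and $\Expect e^{-Y}\le1$. Moreover,
\[
 e^{Y/t}\le1+Y/t+(3/t)(e^{-Y}-1+Y),
\]
because the last bracket is at least $Y^2/2$ for $Y\le0$ and at least
$\min\{Y,Y^2\}/3$ for $Y\ge0$. Hence $\Expect e^{Y/t}\le1+4\Expect Y/t$.
By Markov's inequality, $\ln(p(x)/g(x))\le4n\Expect Y+t\ln N\leqm\Lambda$
with probability at least $1-1/N$.

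Together with (\ref{eqWinner}) and (\ref{eqVille}), this shows that
$1/(2N)\le p(x)/\rho(x)\le2^{O(\Lambda)}$ except with probability $2/N$.
Only $O(\Lambda)$ values of $l$ in Lemma \ref{lemCover} are compatible
with this range. We will apply the lemma to functions $Z$ specified by
$N$ and at most one further power of two $j\le N$, so that
$K(z)\le3\log\log N+O(1)$. For these,
\begin{equation}\label{eqCompete}
 \int Z\le\eps\quad\text{implies}\quad
 \Prob(Z\ge\rho/2)\leqm\eps\Lambda\log^3N+1/N.
\end{equation}

\emph{A short list.} Let $\xi_\pi$ be the sum of $a_\sigma$ over the
programs enumerated up to and including $\pi$. Let $T_\pi$ be the first
$m\ge0$, if any, such that
\begin{equation}\label{eqEntry}
 a_\pi(x_{1:m})\ge\max\{\kappa,\ N^{-3}\xi_\pi(x_{1:m})\},
\end{equation}
and $T_\pi=\infty$ otherwise. This stopping time is computable from $\pi$
and $N$. For fixed $m$, the first program satisfying (\ref{eqEntry})
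raises the partial sum to at least $\kappa$, and each further one
multiplies it by at least $1+N^{-3}$. Under (\ref{eqVille}) there are
thus $O(N^4)$ such programs for each $m\le2N$. In particular, at most
$N^6$ programs have $T_\pi\le2N$.

Let $A=n-T_{\pi^x}$ be the \emph{age} of the selected program. Applying
(\ref{eqCompete}) to $Z=N^{-3}\xi$ and using (\ref{eqWinner}), we see that
$A\ge0$ except with probability $O(1/N)$. Next, for a power of two
$j\le N$, take
\[
 Z(x_{1:n})=\sum_\pi a_\pi(x_{1:n})\,\one[n-j<T_\pi\le n].
\]
On any sequence, the indicator for a given $\pi$ equals one for at most
$j$ values of $n$. Taking its expectation under $h_\pi$ and summing with
the weights $2^{-|\pi|}$ gives $\int Z\le j/N$. If $0\le A<j$, then
$Z\ge\rho/2$. Therefore
\begin{equation}\label{eqAge}
 \Prob(A<j)\leqm j\Lambda\log^3N/N.
\end{equation}

\emph{Old programs are accurate.} We use Scheff\'e sets, as in
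\cite{DL01}. Let $\pi^*$ be a shortest description of $f^*$, and put
$B_\pi=\{h_\pi>h_{\pi^*}\}$ and $B=B_{\pi^x}$. Let $\alpha^{(j)}$ denote
observed fractions among the last $j$ points.

The list $\{\pi:T_\pi\le n-j\}$ is determined by $x_{1:n-j}$. If it has at
most $N^6$ members, then by Hoeffding's inequality all of them satisfy
$(\alpha^{(j)}(B_\pi)-p(B_\pi))^2\leqm\log N/j$, except with conditional
probability $N^{-2}$.

On the other hand, given the unordered sample, $B$ is fixed and the last
$j$ points form a uniformly random subset. Hoeffding's inequality also
holds for sampling without replacement \cite{Hoe63}. So
$(\alpha^{(j)}(B)-\alpha_x(B))^2\leqm\log N/j$, except with probability
$N^{-2}$.

Finally, $K(B|\pi^x)\leqm\Lambda$, so
$(\alpha_x(B)-\hat p_n(B))^2\leqm\Lambda/N$ by Lemma \ref{lemEntropy}
$(i)$. Pinsker's inequality gives $d(p,f^*)^2\leqm\Lambda/N$, and
(\ref{eqApprox}) gives
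$d(\hat p_n,f^*)\le\hat p_n(B)-f^*(B)+4\cdot2^{-N}$. We conclude that,
outside an event of probability $O(1/N)$, for all powers of two $j\le N$,
\[
 A\ge j\quad\text{implies}\quad d_n^2\leqm\Lambda/N+\log N/j.
\]
Split according to the age and use (\ref{eqAge}):
\[
 \frac1N\sum_{n=N+1}^{2N}\Expect d_n^2
 \leqm\frac\Lambda N+\Prob(A<1)
 +\sum_{j=1,2,4,\ldots,N/2}\Prob(A<2j)\frac{\log N}{j}
 \leqm\frac{\Lambda\log^5N}{N}.\qedhere
\]
\end{proof}

\section{Regular Densities}\label{secReg}

The two bounds take a concrete form under a smoothness condition. Call
$p$ \emph{regular} with exponent $\beta\in(0,1]$ if
$\sup|p-p_{[r]}|=O(2^{-\beta r})$. Every $\beta$-H\"older density is
regular, and so is every density which depends on finitely many digits.
From now on constants may depend on $p$.

On each dyadic interval of length $2^{-r}$, round the supremum of $p$ up
to a multiple of $2^{-r}$, and normalize. The resulting histogram $f$ has
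$\Kw(f)\leqm r2^r$ and $p\le(1+O(2^{-\beta r}))f$. With
$2^r\approx\sqrt N$ we obtain
\begin{equation}\label{eqResolv}
 \Gamma_N\leqm N^{1-\beta/2}\log N.
\end{equation}
If $p$ is bounded away from zero, then
$D(p\|f)\leqm\int(p-f)^2/f\leqm4^{-\beta r}$. Choosing
$2^r\approx N^{1/(2\beta+1)}$, we get the following from Theorem
\ref{thUpper}.

\begin{Cor}
Let $p$ be regular with exponent $\beta$ and bounded away from zero. Given
$N\ge2$ observations, draw $n$ uniformly from the integers in $(N/2,N]$,
and apply ideal MDL to the first $n$ of them. Then
\[
 \Expect\,d(\hat p_n,p)^2\leqm N^{-2\beta/(2\beta+1)}\log^7N.
\]
\end{Cor}

Up to the logarithms this is the classical nonparametric rate. So
discarding a random number of observations repairs the estimator. At the
same time, the good behavior at most sample sizes allows us to take
$\delta=0$ in Proposition \ref{propJump}. This shows that the occasional
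failures are as bad as possible.

\begin{Theorem}\label{thSingular}
If $p$ is regular and not computable, then with probability one
\[
 \limsup_{n\to\infty}d(\hat p_n,p)=1.
\]
\end{Theorem}

\begin{proof}
Fix $\eta>0$. Let $N=N_k$ run through the stages from Proposition
\ref{propDated}. Let $S_k$ be the set of $n\in(N,2N]$ such that
$\Expect d_{n-1}$ and $\Expect d_n$ are at most $1/\log N$. By Theorem
\ref{thUpper} and (\ref{eqResolv}), $|S_k|=(1-o(1))N$.

For $n\in S_k$ take $b=\log N+b_0$, where $b_0\ge2$ is a constant. Then
\[
 K(\mu,n,b)\le K(\mu,k)+\log N+K(b_0)+O(1).
\]
So for large $b_0$, condition $(b)$ of Proposition \ref{propJump} holds
along $\bigcup_kS_k$. Condition $(a)$ holds with $r(n)=n$ by regularity,
and $(c)$ holds with $\delta=0$.

Let $F_n=W_n\cap\{d_{n+1}\ge1-3\eta\}$. For large $k$, Markov's inequality
applied to $1-d_{n+1}$ gives $\Prob(F_n)\ge2^{-b-1}$. For $m<n$ in $S_k$,
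the event $W_m$ is determined by $x_{1:n}$, hence
$\Prob(F_m\cap F_n)\le2\cdot4^{-b}$. By inclusion and exclusion,
\[
 \Prob\Big(\bigcup_{n\in S_k}F_n\Big)\ge(1-o(1))2^{-b_0-1}-4^{-b_0},
\]
which stays away from zero. Thus $d_n\ge1-3\eta$ infinitely often with
positive probability, and by the Hewitt--Savage law with probability one.
Now let $\eta\to0$.
\end{proof}

\begin{Example}
Let the first digit of each observation be a Bernoulli variable with
parameter $\vartheta$, and let all further digits be fair coin flips. The
density is $2(1-\vartheta)$ on the left half of the interval and
$2\vartheta$ on the right half. Rounding $\vartheta$ gives
$\Gamma_N\leqm\log N$, so the cumulative loss is $O(\log^8N)$. Yet for
every noncomputable $\vartheta$, ideal MDL almost surely proposes,
infinitely often, a density which is nearly singular to the true one.
\end{Example}

\section{The Computable Case}\label{secComp}

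For Bernoulli classes containing the truth, the instantaneous square loss
of MDL is $O(\log n/n)$ for all weights \cite[Section 4]{PH04b}. In the
class of all computable densities no such bound holds, not even when the
data are uniform. The loss is governed by the complexity of $n$ instead of
its magnitude. The same order is known for the errors of Solomonoff's
predictor on computable deterministic sequences \cite{Hut07}.

\begin{Theorem}\label{thComputable}
If $p$ is computable, then for all sufficiently large $n$,
\[
 \Expect\,d(\hat p_n,p)^2\eqm2^{-K(n)}.
\]
\end{Theorem}

\begin{proof}
We may assume $p\in\MM$. For the lower bound, apply Proposition
\ref{propJump} along all $n$, with $\delta=0$, $\eta=\frac14$, and
$b=K(n)+b_0$. There is a computable $r$ with
$d(p,p_{[r(n)]})\le n^{-3}$, and $2^b=O(n^2)$, so $(a)$ holds. Condition
$(c)$ follows from (\ref{eqIdentify}). For $(b)$, let $\pi$ be a shortest
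description of $p$ and $\mu=h_{\pi,n}$. A shortest program for $n$ also
provides $K(n)$, hence
\[
 K(\mu,n,b)\le\Kw(p)+K(n)+K(b_0)+O(1).
\]
By (\ref{eqApprox}) and (\ref{eqIdentify}), $(b)$ holds if $b_0$ is a large
constant. We obtain $\Expect d_{n+1}^2\geqm2^{-K(n)}\eqm2^{-K(n+1)}$.

For the upper bound we use the coding theorem \cite{LV}: a nonnegative,
summable, lower semicomputable function of $n$ is $O(2^{-K(n)})$. We
construct such a majorant by a stopping argument for likelihood ratios,
compare \cite{PH04a,LMTY26}.

For a program $\pi$, let $u_\pi$ be the supremum of zero and the functions
$g_{\pi,r}-2^{-r}$ for $r=1,2,\ldots$, where we stop before the first term
which is undefined or would make the integral exceed one. If $\pi$
describes $f$, then $u_\pi=f$. Put $\Delta_\pi=\int(u_\pi-p)^+$ and
\[
 X_n^\pi=2^{\Kw(p)+1-|\pi|}\,\frac{u_\pi(x_{1:n})}{p(x_{1:n})},\qquad
 e(n)=\sum_\pi\Delta_\pi^2\,\Prob(X_n^\pi>1).
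\]
The function $e$ is lower semicomputable. The selected program has
$X_n^\pi\ge2$, so $\Expect d_n^2\le e(n)$.

Fix $\pi$ with $\Delta_\pi>0$, and let $a=\int\sqrt{u_\pi p}$. The
Cauchy--Schwarz inequality gives $\Delta_\pi^2\le8(1-a)$. The process
$X_n^\pi$ is a nonnegative supermartingale, and each step multiplies the
conditional expectation of its square root by $a$. If $\tau$ is the first
time at which it exceeds one, then
\[
 \sum_n\Prob(X_n^\pi>1)
 \le\frac{\Expect\big(\sqrt{X_\tau^\pi}\,\one[\tau<\infty]\big)}{1-a}
 \le\frac{X_0^\pi}{1-a}.
\]
The last step uses $\sqrt{X_\tau^\pi}\le X_\tau^\pi$ and optional stopping.
Summing over $\pi$ gives $\sum_ne(n)\le2^{\Kw(p)+4}$.
\end{proof}

In particular, no computable sequence tending to zero bounds the loss.
For such a sequence one can compute from $j$ an index $n>j$ at which it
is below $2^{-j}$. This index has $2^{-K(n)}\geqm j^{-2}$.

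\section{Discussion and Conclusions}\label{secDC}

We have determined at which densities of finite entropy the shortest
two-part description is a consistent estimator. It is so exactly at the
computable ones. The entropy condition is the natural one here, since
without it $\Gamma_N$ is infinite. It follows that the factor $\lambda>1$
of Barron and Cover is more than a device of their proof, even for the
universal prior. With any $\lambda>1$ the estimator is consistent at all
densities of finite entropy, and with $\lambda=1$ at only countably many
of them.

This does not conflict with the theorem of Vereshchagin and Vit\'anyi
\cite{VV04} that a shortest two-part code yields a model for which the
data are typical. A sample can be typical for two nearly singular
densities. Our hyperplane models are in fact an i.i.d.\ version of a basic
observation of that theory: bits of the data can be moved into the model
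with little change of the total code length.

The negative results concern rare events. The probability in Theorem
\ref{thMain} depends on the machine and on $p$, and it may be very small.
The bad sample sizes that we exhibit are extremely sparse. Theorem
\ref{thUpper} shows that some sparseness is unavoidable, and Example
\ref{exParity} shows that general priors offer no such protection. We have
not tried to optimize the constant $\frac17$ or the powers of the
logarithm. The infinite sample space is essential. On a fixed finite
alphabet, which is the i.i.d.\ setting discussed in \cite{PH04b}, every
set is simple, and the argument of Lemma \ref{lemEntropy} $(i)$ already
gives consistency.

One question remains open. The hyperplane models only require linear
algebra, but Lemma \ref{lemNet} uses descriptions which take an unbounded
time to decode. We do not know whether inconsistency persists at every
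density outside the class if only efficiently decodable descriptions are
admitted.

\end{document}
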